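# SUBLINEAR CONVERGENCE OF INTERIOR PATH-FOLLOWING METHODS FOR $P_0$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng's infeasible interior path-following method drives the centering parameter $\mu$ to zero for every $P_0$-$R_0$-function, and does so linearly under further smoothness and $P$-matrix assumptions. We show that smoothness alone does not give a linear rate, whatever Newton stepsizes are used. Given a wide neighborhood and a compact range in $(0,1)$ for the reduction parameter $\sigma$, we construct a cubic $P_0$-function whose central path is a parabola. From an open set of feasible starting points, every damped Newton sequence in the neighborhood has $\mu^t\ge\exp(-Ct^{3/5})$ for large $t$. For fixed $\sigma>1/2$, seven variables suffice and the bound is $\exp(-C\sqrt t)$. A smooth change outside a box makes the examples $R_0$-functions. For the method's own stepsize rule with $\sigma>1/2$, we show that the worst-case rate on smooth $P_0$-$R_0$-functions of $n$ variables is $t^{-\Theta(1/n)}$. This remains true when the active-set step is added in the form in which it was implemented, even if every principal submatrix of the Jacobian has constant rank on the solution set.

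## 1 Introduction

Given a smooth $F:\Re^n_+\mapsto\Re^n$, the complementarity problem (CP) asks for $z=(x,y)\ge0$ with $y=F(x)$ and $x^Ty=0$. Let $S$ be its solution set. Interior path-following methods take damped Newton steps for

$$H_\mu(z):=(Xy-\mu e,\ F(x)-y)=0$$

while decreasing $\mu$. The method of Tseng [13] pairs a step of length $\theta$ with a decrease of $\mu$ by the factor $1-\sigma\theta$, and keeps its iterates in

$$\mathcal N_\beta:=\{(z,\mu)>0:\ \beta_1\mu e\le Xy\le\beta_2\mu e,\ \|F(x)-y\|\le\beta_3\sqrt\mu\},$$

where $0<\beta_1<1<\beta_2$ and $\beta_3>0$.

Three kinds of convergence are proved in [13]. If $F$ is a $P_0$-$R_0$-function, then $\mu^t\to0$ (see [6] for an earlier result of this type). If, in addition, $F$ is sufficiently smooth and certain submatrices of $F'$ are $P$-matrices, the rate is linear. Near a nondegenerate solution, which need not be strictly complementary, an active-set step makes the rate superlinear. No rate is given in the first case. In the third, it is suggested that a constant rank assumption, like that of [11], might replace nonsingularity.

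Other linear convergence results also assume more than the $P_0$-$R_0$ property, for example an affine $F$ with a sufficient matrix [7, 8] or a bound on inverse Jacobians [3]. The negative results known to us do not show that an extra assumption is needed. Monteiro and Wright [9] showed that lack of strict complementarity prevents superlinear convergence of Newton-based methods, but a linear rate is attainable on their problems. The lower bounds in [1, 12] concern families of linear programs, on each of which a linear rate is attainable. In the example of Wächter and Biegler [14], the iterates do not approach feasibility. The oscillating central paths in [2, 5] come from non-polynomial functions.

In this paper we give a fixed cubic $P_0$-function on which no choice of Newton stepsizes yields a linear rate (Proposition 1). For the stepsize rule of [13] with $\sigma>1/2$, which includes the implemented value $\sigma=.7$, we obtain $\mu^t\ge ct^{-1/m}$ in dimension $4m+13$ (Proposition 2). The bound $\mu^t\le Ct^{-1/(2n)}$ holds for all smooth $P_0$-$R_0$-functions (Proposition 3), so the exponent has the right order. Lastly, we show that the implemented active-set step does not restore a linear rate, even under constant rank (Proposition 4).

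The example works as follows. A pair with $x_i=y_i$ has a product that lags behind the others, because the second-order term of each Newton step is positive. This is the effect exploited in [9]. We use the lag to make the iterates rotate about the central path, through an angle of order $\sum_t(\theta^t)^2$. A triangular chain of affine equations amplifies the rotation until some variable swings between a power of $\mu$ and a constant. [Triangular matrices are a known source of bad conditioning in CP; see [4].] Short steps make slow progress, while long steps cause swings that take many iterations.

In our notation, $X:=\mathrm{diag}(x)$, $e$ is the vector of 1s, and $\imath:=\sqrt{-1}$. We often drop the iteration index and write $a^+$ for the next value of a quantity $a$. If $a$ is an affine function of $z$, then $\dot a$ is its derivative along the Newton direction and $\tilde a:=a+\dot a$, so that $a^+=(1-\theta)a+\theta\tilde a$. The *duration* of a set of iterations is the sum of their stepsizes, and $\tau^t:=\sum_{r<t}\theta^r$. An iteration is *late* if its index is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

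## 2 Algorithm and Example Description

Fix $\beta$ and $\sigma_0\in(0,1/2]$. A *damped Newton sequence* starts from $z^0$ and $\omega^0>0$ and obeys

$$\mu^t=(1-\sigma^t)\omega^t,\quad H'_{\mu^t}(z^t)\dot z^t=-H_{\mu^t}(z^t),\quad z^{t+1}=z^t+\theta^t\dot z^t,\quad \omega^{t+1}=(1-\sigma^t\theta^t)\omega^t.$$

Here $\theta^t\in(0,1]$ and $\sigma^t\in[\sigma_0,1-\sigma_0]$ may be chosen in any way, provided that for all $t$,

$$z^t>0,\qquad \beta_1\mu^te\le X^ty^t\le\beta_2\mu^te.\tag{1}$$

Thus $\mu\asymp\omega$, $\omega^+=(1-\theta)\omega+\theta\mu$, and $\ln(\omega^0/\omega^t)\asymp\tau^t$. We will also use

$$(1-\theta)\omega/\omega^+\le1-\sigma_0\theta.\tag{2}$$

The following special case is the method of [13] without its optional acceleration step, which we restore in Section 5.

**Algorithm 1** *Fix $\psi,\sigma\in(0,1)$ with $(1-\sigma)\beta_2>1$, and start from $(z^0,\mu^0)\in\mathcal N_\beta$. Use $\sigma^t=\sigma$, and let $\theta^t$ be the first $\theta$ among $1,\psi,\psi^2,\dots$ for which $(z^t+\theta\dot z^t,(1-\sigma\theta)\mu^t)\in\mathcal N_\beta$.*

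Our first lemma limits how far a variable can move in a given number of steps. In Lemmas 1–5, constants depend on $\sigma_0$ and $\beta$ only.

**Lemma 1** *For any damped Newton sequence and index $i$, let $d:=\dot x_i/x_i$, $d':=\dot y_i/y_i$ and $P:=x_iy_i/\omega$. Then $|d+d'|\le C$, $x_i^+\asymp x_i$, and*

$$c\,\theta^2(d^2+d'^2)\le P-P^++C\theta.\tag{3}$$

*Over $N$ consecutive iterations of duration $\Theta$, the total variation of $\ln x_i$ is at most $C\sqrt{N(1+\Theta)}$.*

Proof. The Newton equation gives $d+d'=\mu/(x_iy_i)-1$, which is bounded by (1). The positive numbers $x_i^+/x_i$ and $y_i^+/y_i$ therefore have a bounded sum. Their product is at least $c$, so both are $\asymp1$. Also,

$$(1-\sigma\theta)P^+=(1-\theta)P+\theta(1-\sigma)+\theta^2Pdd'.$$

Since $P\asymp1$ and $2dd'\le C-d^2-d'^2$, this yields (3). For the last claim, sum (3) and use $|\ln(x_i^+/x_i)|\le C\theta|d|$ and the Cauchy–Schwarz inequality. ∎

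We now define the example. It has parameters $k\ge1$ and $\gamma\in(0,1)$, and $n=2k+5$ variables: a scalar $s$ and a pair $(p_j,q_j)$, called *cell* $j$, for each $j\in\{*,0,1,\dots,k\}$. With $\xi_j:=p_j-1$, let

$$F_s:=s,\qquad F_{p_j}:=q_j-2L_j,\qquad F_{q_j}:=2-p_j,\tag{4}$$

$$L_*:=-\gamma s^2\xi_0,\qquad L_0:=\gamma s^2\xi_*,\qquad L_j:=\xi_{j-1}\quad(1\le j\le k).\tag{5}$$

If cells $*$ and $0$ are grouped together, $F'$ is block triangular. Its first diagonal block is $1$ and the others are skew-symmetric. Hence $F'$ is everywhere a $P_0$-matrix, $F$ is a $P_0$-function [10], and the Newton direction exists at every $z>0$ [13, Corollary 1].

Every solution has $s=0$, $p_j\le2$ and $q_j=2\max\{L_j,0\}$, so $S$ is compact. The central path is the parabola $s=\sqrt\mu$, $p_j=1$, $q_j=\mu$. [If $H_\mu(z)=0$, then $\xi_j$ and $L_j$ have the same sign. Since $\xi_0L_0+\xi_*L_*=0$, all $\xi_j$ vanish.]

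We always start with $y^0=F(x^0)$, so the affine equations in $y=F(x)$ hold at every iteration. For each cell, with the subscript omitted, put

$$v:=(q+y_p)/2,\qquad \ell:=(q-y_p)/2,\qquad V:=v+\xi\ell.$$

The two products of the cell are $(1+\xi)(v-\ell)$ and $(1-\xi)(v+\ell)$, and $|\xi|<1$, $|\ell|<v$. The Newton equation for $F_p$ reads $\tilde\ell=L+\nabla L^T\dot x$. In particular, $\ell_j=\xi_{j-1}$ and $\tilde\ell_j=\tilde\xi_{j-1}$ for $j\ge1$.

**Lemma 2** *Along a damped Newton sequence with $y^0=F(x^0)$, every cell satisfies*

$$V\dot\xi=(1-\xi^2)\tilde\ell-\mu\xi,\qquad \tilde v=\mu+\xi\tilde\ell+\ell\dot\xi,\tag{6}$$

$$V\asymp\omega+|\ell|,\qquad(1-\xi^2)V\asymp\omega,\qquad 1+\xi\ge\frac{c\,\omega}{\omega+|\ell|-\ell},\tag{7}$$

$$1-\xi\le\beta_2\omega/\ell\ \text{ if }\ell>0,\qquad 1+\xi\le\beta_2\omega/|\ell|\ \text{ if }\ell<0.\tag{8}$$

Proof. Call the two products $\Pi_1,\Pi_2$. Their half-sum is $v-\xi\ell$ and their half-difference is $\xi v-\ell$. Linearizing these, with targets $\mu$ and $0$, gives the second equation in (6) and $v\dot\xi=\tilde\ell-\xi\tilde v$. The first equation follows.

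One of $1\pm\xi$ is at least $1$, so $v\le|\ell|+\beta_2\mu$. This and $\Pi_1\ge\beta_1\mu$ give the third relation in (7). The second follows from $2(1-\xi^2)V=(1-\xi)^2\Pi_1+(1+\xi)^2\Pi_2$, and it implies $V\ge c\omega$. Together with $2|\ell|-\beta_2\mu\le V\le2v$, this gives the first. Finally, (8) follows from $\Pi_1,\Pi_2\le\beta_2\omega$. ∎

The rotation will be described by

$$\zeta:=\xi_0+\imath\xi_*,\qquad E:=\frac{s^2}{\omega}-1,\qquad \Delta:=|\zeta|+\sum_{j\in\{*,0\}}\frac{|v_j-\omega|+|\ell_j|}{\omega}.$$

Our starting points are those with

$$y^0=F(x^0),\qquad\omega^0\le1,\qquad E^0\ge0,\qquad\zeta^0\ne0,\qquad\Delta^0\le\gamma.\tag{9}$$

To obtain one, choose $\omega\le1$, a small $E>0$, a small $\zeta\ne0$, and $v_*=v_0=\omega$. For $j=1,\dots,k$, solve $\omega\xi_j/(1-\xi_j^2)=\xi_{j-1}$ for $\xi_j\in(-1,1)$ and set $v_j=\omega/(1-\xi_j^2)$. All products are then as near to $\omega$ as desired. So, if $(1-\sigma^0)\beta_2>1$, conditions (1) and (9) hold on a nonempty open set of points $x^0$, which comes arbitrarily close to the central path.

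## 3 Convergence Analysis for Arbitrary Stepsizes

In this section we consider any damped Newton sequence for (4)–(5) that satisfies (9). We assume $\tau^t\to\infty$, since otherwise $\mu^t$ is bounded away from zero and our lower bounds are trivial. The first lemma shows that $\zeta$ spirals slowly into the origin.

**Lemma 3** *If $\gamma$ is sufficiently small, then at every iteration $\zeta\ne0$, $0\le E\le\beta_2$, and*

$$E^+\ge(1-\theta)E+c\theta^2,\qquad\Delta^+\le(1-\sigma_0\theta/2)\Delta,\tag{10}$$

$$\dot\zeta=-(\lambda+O(\Delta))\zeta,\qquad\lambda:=(1-\sigma)\frac{1+\imath\gamma}{1+\imath\gamma(1+E)}.\tag{11}$$

*Moreover, the arguments $\phi^t$ of $\zeta^t$ can be chosen so that*

$$|\zeta^+|/|\zeta|=1-(1-\sigma)\theta+O(\gamma\theta),\tag{12}$$

$$c\gamma\theta E-C\theta\Delta\le\phi^+-\phi\le C\gamma\theta E+C\theta\Delta.\tag{13}$$

Proof. Since $y_s=s$, we have $s^2+2s\dot s=\mu$, and hence

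$$(s^+)^2-\omega^+=(1-\theta)(s^2-\omega)+\theta^2\dot s^2.$$

Thus $E$ stays nonnegative, and $E\le\beta_2$ by (1). Also $\dot s^2/\omega=(E+\sigma)^2/(4+4E)\ge c$. This proves the first part of (10).

Suppose inductively that $\Delta\le\gamma$ and $\zeta\ne0$. Linearizing $L_0+\imath L_*=-\imath\gamma s^2\zeta$ gives

$$\tilde\ell_0+\imath\tilde\ell_*=-\imath\gamma(\mu\zeta+s^2\dot\zeta).$$

In both cells $V=\omega(1+O(\Delta))$, so (6) yields

$$(\omega+\imath\gamma s^2)\dot\zeta=-\mu(1+\imath\gamma)\zeta+O\big(\omega\Delta(|\zeta|+|\dot\zeta|)\big).$$

This implies (11). Since $\lambda=1-\sigma+O(\gamma)$ and $-\mathrm{Im}\,\lambda\asymp\gamma E$, the ratio $\zeta^+/\zeta=1-\theta\lambda+O(\theta\Delta)$ has real part in $[\sigma_0/2,1]$ and satisfies (12) and (13).

Lastly, in both cells $\tilde\ell$ and $\tilde v-\mu$ are $O(\gamma\omega|\zeta|)$. By (2) and (12), $\Delta^+\le(1-\sigma_0\theta+C\gamma\theta)\Delta$, which completes the induction. ∎

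Summing (10) gives $\sum\theta E\ge c\sum\theta^2-\beta_2$ and $\sum\theta\Delta\le C$. So (13) shows that, over any run of consecutive iterations,

$$\phi\ \text{ increases by at least }\ c\gamma\sum\theta^2-C.\tag{14}$$

On the other hand, $|\phi^+-\phi|\le C\gamma\theta$. We take $\gamma$ small enough that this is at most $.1\,\theta$.

The sequence lies in the box $x\le(\beta_2+2)e$, because $s^2\le\beta_2$, $p_j<2$, $q_j\le2|\ell_j|+\beta_2$ and $|\ell_j|\le1$. Let $h$ be smooth and nondecreasing, with $h=0$ on $[0,\beta_2+3]$ and $h(r)=r^5$ for large $r$. Adding $h(x_i)$ to every $F_i$ preserves the $P_0$ property and makes $x^TF(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The result is an $R_0$-function in the sense of [13, Lemma 3]. Every trial step satisfying (1) stays in the box, so the two functions have the same damped Newton sequences from (9), and the same iterates under Algorithm 1. *All our lower bounds therefore hold for smooth $P_0$-$R_0$-functions as well.*

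Next we follow the rotation through the chain. A cell with a small input amplifies it by about $1/\omega$, so we put

$$A_j:=|\zeta|/\omega^j,\qquad u_j:=\xi_j/A_j,\qquad\tilde u_j:=\tilde\xi_j/A_j,\qquad k_0:=\lceil\sigma_0^{-1}\ln(2/\sigma_0)\rceil.$$

[Here $\omega^j$ is a power.] By (11), $u_0=\cos\phi$ and $\tilde u_0=\sigma\cos\phi+O(\gamma)$. By (12),

$$|\zeta^+|/|\zeta|\ge1-(1-\sigma_0/2)\theta\ge(\sigma_0/2)^\theta\ge(\omega^+/\omega)^{k_0},$$

so $A_{k_0}$ is nondecreasing. Also, $|\ln(A_j^+/A_j)|\le C\theta$ for $j\le k_0$.

**Lemma 4** *Let $k>k_0$ and let $\gamma$ be sufficiently small. For each $1\le j\le k_0$ there is a constant $\delta_j>0$ such that, at every late iteration with $A_j\le\delta_j$, we have $|u_j|+|\tilde u_j|\le C$ and*

$$u_j^+=(1-\rho_1\theta)u_j+\rho_2\theta\,\tilde u_{j-1},\qquad\tilde u_j=\rho_3u_j+\rho_4\tilde u_{j-1},\tag{15}$$

*with iteration-dependent coefficients $\rho_1,\dots,\rho_4\in[c,C]$ and $\rho_1\theta\le1$.*

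Proof. We use induction on $j$, noting that $u_0$ and $\tilde u_0$ are always bounded. At a late iteration with $A_j\le1$, the number $A_{j-1}=\omega A_j$ is small, so $|\ell_j|+|\tilde\ell_j|\le C\omega A_j$. Then (6) and (7) give $\dot\xi_j=O(1)$ and $\tilde v_j=\mu+O(\omega A_j)$. By (2), the bounded quantity $r:=|v_j/\omega-1|$ satisfies

$$r^+\le(1-\sigma_0\theta)r+C\theta A_j.$$

Hence, for any $\eta>0$, there are $\delta,T>0$ such that $|V_j/\omega-1|\le\eta$ once a run of late iterations with $A_j\le\delta$ has lasted for duration $T$.

By (6), the identities (15) hold with

$$1-\rho_1\theta=\frac{A_j}{A_j^+}\Big(1-\frac{\theta\mu}{V_j}\Big),\quad \rho_2=\frac{A_j}{A_j^+}\rho_4,\quad\rho_3=1-\frac\mu{V_j},\quad\rho_4=(1-\xi_j^2)\frac\omega{V_j}.$$

When $|V_j/\omega-1|\le\eta$, (12) shows that the first expression equals $(1-\sigma\theta)^j(1+O((\eta+\gamma)\theta))$. Fix a small constant $\eta$ and take $\gamma\le\eta$. The coefficients then have the stated bounds, except that so far $\rho_2,\rho_4$ are only known to lie in $[0,C]$.

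Consider a maximal run with $A_j\le\delta$ that begins late. It begins with $A_j\ge c\delta$. After duration $T$ we have $|u_j|\le1/A_j\le C$, and from then on (15) keeps $u_j$ and $\tilde u_j$ bounded. If $\delta_j$ is small enough, $A_j$ cannot reach $\delta_j$ before this duration has elapsed. The only other case is a single run that never ends. There (15) contracts the initial value of $u_j$ to zero, and the same bounds hold eventually.

Finally, decrease $\delta_j$ so that $|\xi_j|\le CA_j\le1/2$. Then $\rho_2,\rho_4\ge c$. ∎

**Lemma 5** *Let $k>k_0$. There is a constant $T$ such that the following holds for all sufficiently small $\gamma$. If $\phi$ is within $.1$ of an even (respectively, odd) multiple of $\pi$ at a late iteration, then within duration $T$ there is an iteration at which $1-\xi_k$ (respectively, $1+\xi_k$) is at most $\beta_2\omega^{2/5}$.*

Proof. By symmetry we treat an even multiple. We will choose $T$ independently of $\gamma$, and then take $\gamma$ so small that $u_0,\tilde u_0\ge\sigma_0/4$ throughout the next duration $T$.

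Let $j$ be the least index with $A_j\ge\sqrt\omega$ at the given iteration. Since $A_{k_0}$ is nondecreasing, $j\le k_0$. Throughout the duration $T$, we have $A_j\ge e^{-CT}\sqrt\omega$ and $A_i\le e^{CT}\sqrt\omega$ for $i<j$. It suffices to find an iteration with $\xi_j\ge\omega^{3/5}$, because repeated use of (8) then gives the conclusion. This is immediate if $j=0$, so let $j\ge1$.

Lemma 4 applies to cells $1,\dots,j-1$. By (15), if $\tilde u_{i-1}$ stays above a positive constant, then after a bounded duration so do $u_i$ and $\tilde u_i$. Hence, after a bounded duration, $\ell_j\asymp\tilde\ell_j\asymp\omega A_j$.

Choose a constant $\delta'>0$ so small that, once $A_j\le\delta'$, it stays below $\delta_j$ long enough for the same argument to give $u_j\ge c$. In that case $\xi_j\ge cA_j\ge\omega^{3/5}$. On the other hand, while $A_j>\delta'$ and $\xi_j<\omega^{3/5}$, (6) and (7) give $1-\xi_j^2\ge c$ and

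$$\dot\xi_j\ge cA_j/(1+A_j)-C\omega^{3/5}\ge c.$$

Since $|\xi_j|<1$, this can last only for a bounded duration. Take $T$ larger than the sum of these durations. ∎

Combining the lemmas gives our first main result.

**Proposition 1** *Fix $\beta$ and $\sigma_0$, and let $\gamma>0$ be sufficiently small. Every damped Newton sequence for (4)–(5) that starts from (9) has the following properties.*

*(a) If $k>k_0$, then $\mu^t\ge\exp(-Ct^{3/5})$ for all large $t$.*

*(b) If $k\ge1$ and $\sigma^t=\sigma=1-\sigma_0>1/2$ for all $t$, then $\mu^t\ge\exp(-C\sqrt t)$ for all large $t$.*

*Here $C$ depends on $\beta,\sigma_0,\gamma$ only.*

Proof. Let $\tau:=\tau^t$ be large, and let $W$ consist of the iterations $r<t$ with $\tau^r\ge\tau/2$. By (14) and the Cauchy–Schwarz inequality, $\phi$ increases over $W$ by at least $c\tau^2/t-C$. We may assume that $\tau^2/t$ exceeds a large constant, since otherwise both claims hold.

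(a) The angle $\phi$ passes at least $c\tau^2/t$ successive multiples of $\pi$. For small $\gamma$, the first passages are more than duration $T$ apart. By Lemma 5, $p_k$ alternates at least $c\tau^2/t$ times between values above $1$ and below $e^{-c\tau}$. Lemma 1 gives $c\tau^3/t\le C\sqrt{t\tau}$, that is, $\tau\le Ct^{3/5}$.

(b) Since $\sigma>1/2$, (12) gives

$$A_1^+\ge(1+c\theta)A_1.\tag{16}$$

Next, $E\ge c/t$ on $W$. Indeed, given an iteration in $W$, take the shortest run immediately preceding it that has duration at least $1/4$. Iterating (10) over this run gives $E\ge c\sum\theta^2\ge c/t$. Since $t\le\tau^2$ and $\Delta\le e^{-c\tau}$, (13) yields $\phi^+-\phi\ge c\theta/\tau^2$ on $W$.

At some step at least duration $3$ from both ends of $W$, the angle $\phi$ passes a zero of the cosine. Take one iteration before this step and one after it, each separated from it by a duration between $1$ and $2$. At these iterations $\xi_0$ has opposite signs, and $|\xi_0|/\omega\ge cA_1/\tau^2\ge e^{c\tau}$ by (16). By (8), $\ln p_1$ changes by at least $c\tau$ within duration $5$. Lemma 1 gives $\tau\le C\sqrt t$. ∎

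The distance from $z^t$ to $S$ is at least $s^t\ge\sqrt{\mu^t}$, so it does not decrease linearly either. Part (b) applies with $n=7$. In dimension $n$, part (a) allows $\sigma_0$ of order $(\ln n)/n$, so it covers the short-step choice $\sigma\asymp1/\sqrt n$.

## 4 Convergence Analysis for the Armijo Stepsize

We now show that Algorithm 1 is much slower than Proposition 1 requires. Its greedy rule pushes some product $x_iy_i$ almost to its lower bound just before that pair has to move a long way. Throughout this section, except in Proposition 3, we take $\sigma=1-\sigma_0>1/2$, assume (9), and fix a small $\gamma$. Constants may also depend on $\gamma,k,\psi$. Since the iterates are bounded, $\mu^t\to0$ [13, Proposition 1].

Let $D_j:=|\dot\xi_j|/(1-\xi_j^2)$. For both indices of cell $j$, the quantities $d,d'$ of Lemma 1 are $O(1+D_j)$. For $s$ and for cells $*$ and $0$, they are $O(1)$. By (6) and (7),

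$$D_j\le C\Big(1+\frac{|\dot\xi_{j-1}|}{\omega+|\xi_{j-1}|}\Big)\quad(j\ge1),\qquad\text{and hence}\qquad D_j\le C\omega^{-j}.\tag{17}$$

We say that index $i$ *blocks* an iteration with $\theta<1$ if the trial step $\theta/\psi$ violates the lower bound on $x_iy_i$. Let $\Gamma_i:=x_iy_i-\beta_1\mu\ge0$.

**Lemma 6** *Every iteration with $\theta$ below some constant is blocked by an index. We always have $\Gamma_i^+\le\Gamma_i+C\theta\omega$. If $i$ blocks, then*

$$\theta|dd'|\ge c,\qquad\Gamma_i^+\le(1-\psi^2)\Gamma_i+C\theta\omega.\tag{18}$$

Proof. A trial step $\vartheta$ gives the product $(1-\vartheta)x_iy_i+\vartheta\mu+\vartheta^2\dot x_i\dot y_i$. Here $\dot x_i\dot y_i\le C\mu$, because $4dd'\le(d+d')^2$. Since $(1-\sigma)\beta_2>1$, the upper bounds in $\mathcal N_\beta$ hold for $\vartheta\le c$.

Since $\dot s=O(s)$ and $\dot\zeta=O(1)$, the trial residual is at most $(1-\vartheta)\beta_3\sqrt\mu+C\vartheta^2\mu$, which is acceptable for $\vartheta\le c$. A pair cannot have both entries negative, because $2+\vartheta(d+d')>0$. So a small trial step can fail only through a lower bound.

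The trial value of $\Gamma_i$ is

$$(1-\vartheta)\Gamma_i+\vartheta\mu\big(1-\beta_1(1-\sigma)\big)+\vartheta^2\dot x_i\dot y_i.$$

Taking $\vartheta=\theta$ gives the second claim. If the expression is negative at $\vartheta=\theta/\psi$, then $\theta|\dot x_i\dot y_i|\ge c\mu$ and $\theta^2\dot x_i\dot y_i\le-\psi^2(1-\theta/\psi)\Gamma_i$. These imply (18). ∎

The next lemma shows that the rotation cannot stall.

**Lemma 7** *If $\delta>0$ is sufficiently small and*

$$E^0\ge\delta,\qquad\Delta^0\le\delta^2,\qquad\omega^0\le\delta^2|\zeta^0|,\tag{19}$$

*then $E^t\ge e^{-4}\delta$ for all $t$.*

Proof. Constants in this proof do not depend on $\delta$. By (10) and (16), we always have $\Delta\le\delta^2$ and $1/A_1\le\delta^2$.

Consider a maximal run of iterations with $E^+<\delta$. It begins with $E\ge\delta$. By (10), its steps satisfy $\theta\le C\sqrt\delta\le1/4$, so $E\le2\delta$ and $E^+\ge e^{-2\theta}E$ on the run. It suffices to show that its duration is at most $2$.

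We claim that $|\cos\phi|\le C\delta^{5/4}$ on the run. If $|\xi_0|<2\beta_2\omega$, this follows from $1/A_1\le\delta^2$. Otherwise (8) gives $|\xi_j|\ge1/2$ for all $j\ge1$, so (17) and (11) give

$$D_j\le C(1+|\dot\xi_0|/|\xi_0|)\le C(1+\delta/|\cos\phi|).$$

The iteration is blocked, so $c\le\theta(1+\delta/|\cos\phi|)^2$ by (18). The claim follows from $\theta\le C\sqrt\delta$.

If the duration exceeded $2$, then (13) would give two iterations of the run whose angles differ by an amount between $c\delta$ and $C\delta$. For small $\delta$ this contradicts the claim. ∎

For small $\delta$, the construction following (9) gives a nonempty open set of feasible starting points in $\mathcal N_\beta$ that satisfy both (9) and (19). We fix such a $\delta$ and let constants depend on it.

**Proposition 2** *Fix the parameters of Algorithm 1 with $\sigma>1/2$, and an integer $m\ge1$. Let $F$ be given by (4)–(5) with $k=2m+4$, so that $n=4m+13$, and let $\gamma$ and then $\delta$ be sufficiently small. From every starting point satisfying (9) and (19), Algorithm 1 generates a bounded sequence $\{z^t\}$ that does not converge, and $\mu^t\ge ct^{-1/m}$ for all large $t$.*

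Proof. By Lemma 7 and (13), $\phi^+-\phi\asymp\theta$. Call a maximal run of iterations with $\phi\in[-3\pi/4,-\pi/4]$ modulo $2\pi$ a *passage*. Passages have bounded duration and recur after bounded duration. Fix a late passage, and let $\bar\omega$ and $A$ be the values of $\omega$ and $A_1$ at its start. Then $\omega\asymp\bar\omega$ and $|\zeta|\asymp A\bar\omega$ on the passage, and $A$ is as large as we wish by (16). We will show that the passage has at least $c\bar\omega^{-m}$ iterations.

*The cells switch quickly.* Put $\kappa:=2\beta_2\bar\omega$. For $0\le j\le k$, let $a_j$ be the first iteration of the passage with $\xi_j>-\kappa$, and $b_j$ the first with $\xi_j>\kappa$. The variable $\xi_0$ starts below $-\kappa$ and ends above $\kappa$. By (8), whenever $|\xi_{j-1}|\ge\kappa$, the variable $\xi_j$ has the same sign as $\xi_{j-1}$ and $|\xi_j|\ge1/2$. So these iterations exist, and

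$$a_0\le a_1\le\dots\le a_k\le b_k\le\dots\le b_1\le b_0.$$

In particular, $\xi_k$ moves from $[-1,-1/2]$ to $[1/2,1]$ in every late passage, so $\{z^t\}$ does not converge.

Write $I_j:=[a_j,b_j)$. We claim that on $I_j$,

$$|\xi_j|\le\kappa,\qquad\dot\xi_j\ge cA\bar\omega^{1-j}.\tag{20}$$

On the passage $\xi_*\le-|\zeta|/\sqrt2$. So (11) and Lemma 7 give $\dot\xi_0\ge c|\zeta|-C|\xi_0|$, which implies (20) for $j=0$. Suppose (20) holds for $j-1$. On $I_{j-1}$, (7) gives $V_j\asymp\bar\omega$ and $1-\xi_j^2\ge c$, while $\tilde\ell_j\ge cA\bar\omega^{2-j}-\kappa$. Since $A$ is large, (6) gives $\dot\xi_j\ge cA\bar\omega^{1-j}$ on all of $I_{j-1}$. Thus $\xi_j$ increases there, and (20) follows for $j$. As $\xi_j$ can increase by at most $2$, we also obtain

$$\text{the duration of }I_j\text{ is at most }\bar\omega^{\,j}\qquad(0\le j<k).\tag{21}$$

*Some product nearly reaches its lower bound.* Let $U:=[a_{k-2},a_{k-1})\subset I_{k-2}$. At iteration $a_{k-2}-1$ we have $\xi_{k-1}\le-1/2$, so $p_k\le C\bar\omega$ by (8). By Lemma 1, $p_k\le C\bar\omega$ also at $a_{k-2}$. At $a_{k-1}$, (7) gives $p_k\ge c$. Hence Lemma 1 shows that $U$ has at least $c\ln^2(1/\bar\omega)$ iterations.

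By (21) and Lemma 6, all of them are blocked. So a single index $i$ blocks at least $c\ln^2(1/\bar\omega)$ of them. At the last iteration $r\in U$ that it blocks, Lemma 6 and (21) give

$$\Gamma_i/\bar\omega\le C(1-\psi^2)^{c\ln^2(1/\bar\omega)}+C\bar\omega^{k-2}\le C\bar\omega^{k-2}.\tag{22}$$

At $r$ we also have $|dd'|\ge c\bar\omega^{-(k-2)}$, by (18). In view of (17), the index $i$ belongs to a cell $j$ with $2j\ge k-2$, that is, $j\ge m+1$.

*That cell then needs many steps.* Between iterations $r$ and $b_{j-1}$, the variable $\xi_j$ rises from at most $\kappa$ to at least $1/2$. These steps lie in $I_m$, so their duration is at most $\bar\omega^m$. One of $d,d'$ for the index $i$ has absolute value at least $|\dot\xi_j|/2$. Sum (3) over these steps. By (22) and (1), the net decrease in $P$ is at most $C\bar\omega^{k-2}$, so

$$\sum(\xi_j^+-\xi_j)^2\le C\bar\omega^{k-2}+C\bar\omega^m\le C\bar\omega^m.$$

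By the Cauchy–Schwarz inequality, there are at least $c\bar\omega^{-m}$ such steps.

Every late iteration $t$ is preceded, within bounded duration, by a complete passage. For this passage $\bar\omega\asymp\mu^t$, and therefore $t\ge c(\mu^t)^{-m}$. ∎

The following complement to [13, Proposition 1(a)] shows that the order of the exponent is correct.

**Proposition 3** *Let $F$ be any $P_0$-$R_0$-function whose Jacobian is Lipschitz continuous on bounded sets. Then Algorithm 1, with or without acceleration, satisfies $\mu^t\le Ct^{-1/(2n)}$, where $C$ depends on $F$, $\mu^0$ and the parameters.*

Proof. The iterates are bounded [13, Lemma 3]. The vector $d:=X^{-1}\dot x$ solves

$$(XY+XF'(x)X)d=\mu e-XF(x).$$

The right-hand side is $O(\sqrt\mu)$ and the matrix is bounded. Since $XF'(x)X$ is a $P_0$-matrix, the determinant is at least $\prod_ix_iy_i\ge(\beta_1\mu)^n$. By Cramer's rule, $\|d\|^2\le C\mu^{1-2n}$.

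For a trial step $\vartheta$ with $\vartheta\|d\|\le1/2$, the second-order terms are $O(\vartheta^2\mu(1+\|d\|^2))$ in the products and $O(\vartheta^2\|d\|^2)$ in the residual. As in Lemma 6, the first-order terms leave margins of $c\vartheta\mu$ and $c\vartheta\sqrt\mu$, respectively. So every $\vartheta\le c\mu^{2n}$ is acceptable, and $\mu^+\le\mu(1-c\mu^{2n})$. [Acceleration can only decrease $\mu^+$ further.] Thus $\mu^{-2n}$ increases by at least a constant at each iteration. ∎

## 5 Analysis of the Active-Set Step

The acceleration in [13, (15)–(18)] works as follows. It forms $K:=\{i:\max\{x_i,y_i\}>\mu^{1/4}\}$ and solves

$$H'_\mu(z)_{KK}(\bar z_K-z_K)=-H_0(z_K,0)_K.\tag{23}$$

It then builds a guess $(\hat z,\hat\mu)$ with $\hat\mu\le\pi(\mu)$, where $\pi$ is a given function with $\pi(\mu)/\mu\to0$. The guess has $\hat x_i=\bar x_i$ if $i\in K$ and $x_i>y_i$, and $\hat x_i=\hat y_i$ if $i\notin K$. In the implemented version [13, Section 5], the guess becomes the next iterate if it is defined and lies in $\mathcal N_\beta$, and is discarded otherwise.

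We append to (4)–(5) one more cell, labeled $\circ$, and one more variable $g$, with

$$L_\circ:=s(s-\xi_\circ),\qquad F_g:=g+\xi_\circ.\tag{24}$$

The new diagonal blocks of $F'$ are positive semidefinite on $\Re^n_+$, so $F$ is still a cubic $P_0$-function. It is affine on the face $s=0$, which contains $S$. On this face only column $s$ of $F'$ varies, and the only nonzero entry in row $s$ is its diagonal entry $1$. Hence every principal submatrix of $F'$ has constant rank on the face.

**Proposition 4** *Extend the example of Proposition 2 by (24), so that $n=4m+16$. Start as in that proposition with $\omega^0$ sufficiently small, and with $\xi_\circ=s$, $v_\circ=\omega^0$ and $g(g+s)=\omega^0$. Then the implemented active-set method discards every guess, its iterates do not converge, and $\mu^t\ge ct^{-1/m}$ for all large $t$.*

Proof. We first show that Newton steps preserve $|\xi_\circ/s-1|\le1/2$. Under this condition $V_\circ=O(\omega)$ by (7). Also,

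$$\tilde\ell_\circ=\mu-\tilde s\xi_\circ-s\dot\xi_\circ.$$

So (6) gives $\dot\xi_\circ=O(s)$ and $\tilde\ell_\circ=O(\omega s)$. Let $\rho:=\tilde s/s=(1+\mu/s^2)/2\le1$. Using $s\dot s=\mu-\tilde ss$, we find

$$(\xi_\circ-s)^+=(1-\theta\rho)(\xi_\circ-s)+O(\theta\omega),\qquad s^+=(1-\theta+\theta\rho)s.$$

Since $2\rho-1\ge1/\beta_2$, it follows that

$$|\xi_\circ^+/s^+-1|\le(1-\theta/\beta_2)\,|\xi_\circ/s-1|+C\theta\sqrt\omega.$$

This is at most $1/2$ when $\omega^0$ is small.

Under the same condition, $s,g,y_g$ are all $\asymp\sqrt\mu$. So the indices $s$ and $g$ are outside $K$, while both indices of cell $\circ$ are in $K$. Let $\chi:=\bar p_\circ-p_\circ$. The rows of (23) for this cell yield (6) with $\dot\xi,\mu,\tilde\ell$ replaced by $\chi,0,-s\chi$. Thus $(V_\circ+(1-\xi_\circ^2)s)\chi=0$, so $\chi=0$ and $\hat p_\circ=p_\circ$. Consequently, for small $\omega^0$,

$$F_g(\hat x)-\hat y_g=\xi_\circ\ge\sqrt\mu/2>\beta_3\sqrt{\hat\mu},$$

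and the guess is discarded.

By induction, the method coincides with Algorithm 1. The three new indices have $d,d'=O(1)$, and they add $O(\vartheta^2\mu)$ to the trial residual. They do not enter the other equations. So the proofs of Lemmas 6 and 7 and Proposition 2 apply unchanged. ∎

These iterates come arbitrarily close to a solution without converging to it. Hence, for $P_0$-functions, constant rank of the principal submatrices of $F'$ on $S$ cannot by itself replace the nondegeneracy assumptions of [13, Proposition 2].

Our examples are neither affine nor monotone, and we make no claim for those two classes. We have also not determined whether Proposition 2 extends to $\sigma\le1/2$, or whether Proposition 4 holds when partial moves towards $\hat z$ are allowed.

## References

[1] Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M., Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, 2 (2018), 140–178.

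[2] Bolte, J. and Pauwels, E., Curiosities and counterexamples in smooth convex optimization, *Math. Programming*, 195 (2022), 553–603.

[3] Burke, J. V. and Xu, S., The global linear convergence of a noninterior path-following algorithm for linear complementarity problems, *Math. Oper. Res.*, 23 (1998), 719–734.

[4] de Klerk, E. and E.-Nagy, M., On the complexity of computing the handicap of a sufficient matrix, *Math. Programming*, 129 (2011), 383–402.

[5] Gilbert, J. C., Gonzaga, C. C., and Karas, E., Examples of ill-behaved central paths in convex optimization, *Math. Programming*, 103 (2005), 63–94.

[6] Kojima, M., Megiddo, N., and Noma, T., Homotopy continuation methods for nonlinear complementarity problems, *Math. Oper. Res.*, 16 (1991), 754–774.

[7] Kojima, M., Megiddo, N., Noma, T., and Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer-Verlag, Berlin, 1991.

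[8] Ma, H., Végh, L. A., and Vladu, A., Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).

[9] Monteiro, R. D. C. and Wright, S. J., Local convergence of interior-point algorithms for degenerate monotone LCP, *Comput. Optim. Appl.*, 3 (1994), 131–155.

[10] Moré, J. J. and Rheinboldt, W. C., On P- and S-functions and related classes of n-dimensional nonlinear mappings, *Linear Algebra Appl.*, 6 (1973), 45–68.

[11] Ralph, D. and Wright, S. J., Superlinear convergence of an interior-point method for monotone variational inequalities, in *Complementarity and Variational Problems: State of the Art*, edited by M. C. Ferris and J.-S. Pang, SIAM, Philadelphia, 1997, 345–385.

[12] Todd, M. J. and Ye, Y., A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.*, 62 (1996), 233–252.

[13] Tseng, P., Analysis of an infeasible interior path-following method for complementarity problems, Report, Department of Mathematics, University of Washington, Seattle (August 1997; revised September 1997).

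[14] Wächter, A. and Biegler, L. T., Failure of global convergence for a class of interior point methods for nonlinear programming, *Math. Programming*, 88 (2000), 565–574.
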